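# Optimizing the Performative Risk at the Rate of Ordinary Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed predictor changes the data on which it is scored, and the resulting performative risk is generally not convex. We study nonparametric predictors under shifts that act through the value and slope of the predictor, as the best responses of strategic agents do. We adopt two conditions suggested by Zhao (2022): the Bayes risk does not depend on the deployed model, and the optimum is stable. For $m$ features and an unknown response with $s\ge3$ derivatives, we prove that the minimax performative regret is $T^{m/(2s+m)}$, up to a factor $\log^2T$. This is the rate of regression without performativity, and it is below $\sqrt T$ when $s>m/2$. Moreover, $O(\log\log n)$ deployments suffice to attain the optimal estimation rate from $n$ samples. Without a constant Bayes risk, regret of order $T^{(s+m)/(2s+m)}$ can be unavoidable. We verify both conditions for weak manipulation under general smooth response laws, and for quadratic costs up to a sharp threshold.

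## 1 Introduction

People who are scored by a model adjust to it. Applicants rearrange their finances and students prepare for the test, so the data a model meets depend on the model. In the framework of Perdomo et al. (2020), a predictor $f$ induces a distribution $\mathcal D(f)$. The *decoupled performative risk* and the *performative risk* are
$$\mathrm{DPR}(f,g)=\mathbb E_{z\sim\mathcal D(f)}\,\ell(z;g),\qquad \mathrm{PR}(f)=\mathrm{DPR}(f,f).$$
The learner does not know $\mathcal D$, and every experiment on it must be run on the population.

Miller et al. (2021) found conditions under which $\mathrm{PR}$ is convex in the model parameters. Zhao (2022) weakened their curvature requirement, at the price of assuming that the performative optimum is stable under retraining. That paper also observes that stable points are optimal when all induced distributions share one Bayes error, and it ends by pointing to over-parameterized models. It leaves open when these hypotheses hold and how much they help a learner. We ask:

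<p align="center"><i>If the optimum is stable, what does performativity cost a learner with a rich model class?</i></p>

For a broad family of shifts, it costs at most a logarithmic factor in the rate. The unknown response is a function of $2m+1$ variables, and each deployment reveals only an $m$-dimensional slice of it. Section 3 shows that the learner can nevertheless find the right slice at the statistical cost of one regression in $m$ variables. No convexity of $\mathrm{PR}$, mixture dominance or contraction of retraining is needed. Section 4 shows that feature gaming satisfies the hypotheses, and locates the point at which this fails for quadratic costs.

## 2 Background

### 2.1 Key concepts

**Performative stability.** Let $\mathrm{BR}(f)=\inf_g\mathrm{DPR}(f,g)$ be the Bayes risk of $\mathcal D(f)$, where $g$ ranges over all measurable predictors. The *stability gap* is
$$\Delta(f)=\mathrm{PR}(f)-\mathrm{BR}(f),$$
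and we call $f$ *stable* if $\Delta(f)=0$. This is the usual notion, applied to an unrestricted class of competitors.

Retraining reaches stable points for strongly convex losses and weak shifts (Perdomo et al., 2020). Mofakhami et al. (2023) cover neural networks when the shift is Lipschitz in the predictions, and Li and Wai (2024) obtain approximate stationarity for non-convex losses. Farina and Perdomo (2026a,b) find stable mixtures for arbitrary distribution maps. These results do not address optimality.

**Performative optimality.** In round $t$ the learner deploys $f_t$ from a class $\mathcal F$ and observes one sample $(x_t,y_t)\sim\mathcal D(f_t)$. Its *performative regret* is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\mathrm{PR}(f_t)-\inf_{f\in\mathcal F}\mathrm{PR}(f)\Big).$$
Without convexity, Jagadeesan et al. (2022) obtain regret of order $T^{(d+1)/(d+2)}$, where $d$ is a zooming dimension of the parameter space, and $\sqrt T$ regret for location families. Chen et al. (2023) assume convexity in the parameters of the distribution. Kim and Perdomo (2023) handle rich classes when only the labels respond, using data from randomized decisions.

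**Strategic agents.** In strategic classification (Hardt et al., 2016), agents pay a cost to change their features. With unknown costs, Dong et al. (2018) obtain $T^{3/4}$ regret for linear classifiers. Geary et al. (2026) develop training methods for nonlinear ones. In economics, it is classical that costly distortions can be inverted in a separating equilibrium described by a differential equation (Spence, 1973; Quinzii and Rochet, 1985; Mailath, 1987). Our stable optimum is an equilibrium of this kind. We know of no earlier minimax rate for learning it.

### 2.2 Assumptions on the loss and the models

The feature space $\mathcal X$ is the cube $[0,1]^m$ or the torus $\mathbb R^m/\mathbb Z^m$, and labels lie in $[0,1]$. We use either the squared loss $\frac12(f(x)-y)^2$ with link $\sigma(v)=v$, or the logistic loss $\log(1+e^{f(x)})-yf(x)$ with link $\sigma(v)=1/(1+e^{-v})$. Fix a compact interval $I$ with $\sigma(I)\subseteq[0,1]$.

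Write $\|f\|_{C^1}=\max(\|f\|_\infty,\|\nabla f\|_\infty)$. Let $\|f\|_{C^{2,\alpha}}$ be the maximum of $\|f\|_{C^1}$, the supremum of the Hessian and its $\alpha$-Hölder seminorm, the last two in operator norm.

**Assumption 1 (Smooth models).** The known class $\mathcal F$ consists of functions $f:\mathcal X\to I$ with $\|f\|_{C^{2,\alpha}}\le B$, for some $\alpha\in(0,1]$.

The class need not be convex, and it may have any number of parameters.

### 2.3 Describing the performative shift

The *jet* of $f$ at $x$ is $Jf(x)=(x,f(x),\nabla f(x))$. It lies in $\Omega=\mathcal X\times I\times[-B,B]^m$, whose points we write as $z=(x,v,p)$. Fix an integer $s\ge3$.

**Assumption 2 (First-order shift).** There is an unknown $G:\Omega\to[0,1]$ with $\|G\|_{C^s}\le K$ such that:

1. For each $f\in\mathcal F$, the features under $\mathcal D(f)$ have a density $\pi_f$ between $1/K$ and $K$, and $\mathbb E[Y\mid X=x]=G(Jf(x))$.
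2. $\sigma'(v)-\partial_vG\ge1/K$ on $\Omega$.
3. If $\mathcal X$ is the cube, then $\partial_{p_i}G=0$ whenever $x_i\in\{0,1\}$.

Part 2 excludes fully self-fulfilling predictions, and it holds for large $K$ whenever $G$ does not depend on $v$. Part 3 says that the incentive to change a feature has no effect at the ends of its range. The dependence on the slope $p$ need not be small, and $\pi_f$ may depend on $f$ in any way.

Define the *residual* $r_f=\sigma(f)-G\circ Jf$. For both losses,
$$c\int r_f^2\,dx\le\Delta(f)\le C\int r_f^2\,dx. \tag{1}$$
For the logistic loss, this follows from the Pinsker and $\chi^2$ bounds on the Bernoulli divergence. Throughout, $c$ and $C$ denote positive constants that depend only on $m,s,\alpha,B,K,I$, unless stated otherwise. By (1), $f$ is stable exactly when it solves the Hamilton–Jacobi equation
$$\sigma(f(x))=G(x,f(x),\nabla f(x)). \tag{2}$$

**Assumption 3 (Constant Bayes risk).** $\mathrm{BR}(f)$ is the same for all $f\in\mathcal F$.

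Under this assumption, stable models are optimal and $\mathrm{Reg}_T\le\sum_t\Delta(f_t)$.

**Example 1 (Gaming).** True features $X^\circ$ have a density bounded above and away from zero, and $\mathbb E[Y\mid X^\circ]=\sigma(q(X^\circ))$. An agent reports the $x$ that maximizes a utility of the score $f(x)$ minus a cost of moving from $x^\circ$. Labels do not change. We describe the agent by the first-order condition, solved for $x^\circ$:
$$x^\circ=S_f(x):=x-\epsilon V(Jf(x)).$$
The *response law* $V$ and the strength $\epsilon$ are unknown. For utility $f(x)$, the cost $|x-x^\circ|^2/(2\epsilon)$ gives $V=p$. On the cube, the cost $\epsilon^{-1}\sum_i\mathrm{KL}(\mathrm{Ber}(x_i^\circ)\,\|\,\mathrm{Ber}(x_i))$ gives $V_i=x_i(1-x_i)p_i$.

If $S_f$ is a diffeomorphism of $\mathcal X$, the report determines the true features. The Bayes risk is then that of the unmanipulated data, and
$$G(x,v,p)=\sigma\big(q(x-\epsilon V(x,v,p))\big).$$
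A stable model is optimal among all predictors, because reports cannot be more informative than true features.

For quadratic costs, unrestricted retraining is the map $f\mapsto q(x-\epsilon\nabla f)$. Its derivative $h\mapsto-\epsilon(\nabla q\circ S_f)\cdot\nabla h$ is unbounded on $L^2$ for every $\epsilon>0$ and nonconstant $q$. The usual contraction argument is therefore unavailable even for weak manipulation.

## 3 Optimization without convexity

### 3.1 Establishing the regression rate for regret

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\mathcal F$ contains a stable model $f^*$. For $T\ge2$, the algorithm below satisfies, with probability at least $1-1/T$,*
$$\sum_{t=1}^T\Delta(f_t)\le C\,T^{m/(2s+m)}\log^2T .$$
*Under Assumption 3 the same bound holds for $\mathrm{Reg}_T$. In place of exact stability, it suffices that $\|r_{f^*}\|_\infty\le T^{-s/(2s+m)}$.*

The last sentence admits finite networks that only approximate a stable model. Their size does not enter the bound. Notice also that the exponent is set by the smoothness of $G$, although $f^*$ may have barely more than two derivatives.

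The algorithm uses $\mathcal F$, $T$ and the constants in the assumptions. Put $L=\log T$ and $\rho_*=T^{-1/(2s+m)}$.

**One phase.** A phase has a candidate set $\mathcal G\subseteq\mathcal F$, a mesh $\rho$ with $1/\rho\in\mathbb N$, and a length $N$. The grid of mesh $\rho$ cuts $\mathcal X$ into *cells* and $\Omega$ into *boxes*. For $z$ in a box with corner $z_0$, let $\phi(z)$ be the vector of monomials of degree less than $s$ in $(z-z_0)/\rho$.

In round $t$, consider the earlier rounds $i$ of this phase for which $z_i=Jf_i(x_i)$ fell in the box of $z$. Let $n_t$ be their number, and sum over them to define
$$\Lambda_t=\mathrm{Id}+\sum_i\phi(z_i)\phi(z_i)^\top,\qquad \hat G_t(z)=\mathrm{clip}_{[0,1]}\Big(\phi(z)^\top\Lambda_t^{-1}\sum_i\phi(z_i)y_i\Big),$$
$$w_t(z)=\min\Big\{1,\;C_0\big(\sqrt L+\rho^s\sqrt{n_t}\big)\|\phi(z)\|_{\Lambda_t^{-1}}\Big\},$$
where $C_0$ is a large constant. Deploy any measurably chosen $f_t\in\mathcal G$ with
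$$|\sigma(f_t)-\hat G_t\circ Jf_t|\le W_t:=w_t\circ Jf_t\quad\text{on all of }\mathcal X. \tag{3}$$
If there is none, deploy any member of $\mathcal F$.

**The schedule.** Run the following until $T$ rounds have elapsed.

1. Run a phase with $\mathcal G=\mathcal F$, mesh $\rho_0=1/\lceil\rho_*^{-1/3}\rceil$ and length $\rho_0^{-(2s+2m+1)}$. Let $g_1$ be the deployed model with the smallest $\int W_t^2$. Put $\rho_1=1/\lceil\rho_*^{-1/(m+2)}\rceil$.
2. For $k=1,2,\dots$, run a phase with $\mathcal G_k=\{f\in\mathcal F:\|f-g_k\|_{C^1}\le\rho_k\}$, mesh $\rho_k$ and length $\rho_k^{-(2s+m)}$. Let $g_{k+1}$ be the average of the models deployed in it. Put $\rho_{k+1}=\rho_k/2$.

*Proof sketch.* Rule (3) deploys a model that might solve (2). By (1), its gap is bounded by the *square* of the confidence width. Each visited box therefore costs only $O(L^2)$ in total. The same effect gives self-tuning regulators their small regret (Åström and Wittenmark, 1973).

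The difficulty is to visit only $O(\rho^{-m})$ boxes out of about $\rho^{-(2m+1)}$. This requires knowing $\nabla f^*$ uniformly to accuracy $\rho$, while the residuals are controlled only on average. An error in one cell propagates along the characteristics of (2), and every deployed model may have some bad cells. However, each fixed cell is good on average over time. We linearize (2), average over time and space, and apply a maximum principle. The averaged model is then within about $\rho^2$ of $f^*$, so its gradient is within $o(\rho)$ of $\nabla f^*$. Appendix A.1 has the details. ∎

### 3.2 Establishing the regression rate with few deployments

Changing a model is often more expensive than collecting samples. If only the final model matters, very few changes are needed.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\mathcal F$ be convex and contain both a stable model and a $C^3$ ball around a constant function. For large $n$, there is an algorithm that uses at most $n$ samples and $C\log\log n$ deployments, and returns $\hat f\in\mathcal F$ with*
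$$\|r_{\hat f}\|_\infty\le C\Big(\frac{\log n}{n}\Big)^{s/(2s+m)}$$
*with probability at least $1-1/n$. Here $C$ also depends on the radius of the ball. Under Assumption 3, the excess performative risk of $\hat f$ is at most $C(\log n/n)^{2s/(2s+m)}$.*

In Example 1, this says that every agent, after gaming, receives a prediction close to the conditional mean of the label given their true features. The error matches the optimal uniform rate for unmanipulated data (Stone, 1982). The proof is in Appendix A.2.

### 3.3 Establishing lower bounds

**Proposition 3.** *For all large $T$, the following hold.*

*(a) In Example 1, fix any response law for which the maps $S_f$ are invertible, and reveal it to the learner. Fix any $C^s$ ball around the constant $1/2$. For every learner there is a mean function $\sigma(q)$ in this ball with $\mathbb E\sum_t\Delta(f_t)\ge c\,T^{m/(2s+m)}$, where $c$ also depends on the ball.*

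*(b) There is a family of instances satisfying Assumptions 1 and 2, with a known stable model in $\mathcal F$, on which every learner has worst-case expected regret at least $c\,T^{(s+m)/(2s+m)}$.*

When $V=0$ and $\mathcal F$ contains the functions $q$, the instances in (a) satisfy every hypothesis of Theorem 1. That theorem is therefore optimal up to $\log^2T$. Part (b) shows that Assumption 3 is worth a factor of at least $T^{s/(2s+m)}$, up to logarithms. Both parts are proved in Appendix A.3.

## 4 When is the optimum stable?

It remains to show that the hypotheses hold in concrete environments. We first treat general response laws in Example 1.

**Theorem 4 (Weak manipulation).** *Let $q\in C^s(\mathcal X)$ take values in the interior of $I$, with $\|q\|_{C^{2,1}}<B$, and let $V\in C^s(\Omega)$. On the cube, assume that $V_i=0$ and $\partial_{p_i}V=0$ whenever $x_i\in\{0,1\}$. Let $\mathcal F=\{f:\mathcal X\to I:\|f\|_{C^{2,1}}\le B\}$. For all sufficiently small $\epsilon$, Assumptions 1–3 hold and $\mathcal F$ contains a stable model.*

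For quadratic costs, an explicit threshold replaces the smallness condition.

**Theorem 5 (Quadratic costs).** *Let $\mathcal X$ be the torus and $V=p$. Let $q:\mathcal X\to I$ be $C^s$ with $\nabla^2q\succeq-\kappa\,\mathrm{Id}$.*

*(a) If $\epsilon\kappa<1/4$, there are $\alpha,B,\delta>0$ such that Assumptions 1–3 hold for*
$$\mathcal F=\{f:\mathcal X\to I:\ \|f\|_{C^{2,\alpha}}\le B,\ \ \epsilon\nabla^2f\preceq(1-\delta)\mathrm{Id}\},$$
*and $\mathcal F$ contains a stable model.*

*(b) If $\nabla^2q$ has an eigenvalue below $-1/(4\epsilon)$ at a critical point of $q$, then no $C^2$ model $f$ for which $S_f$ is a diffeomorphism is stable.*

Both theorems are proved in Appendix B.

**Example 2.** Let $m=1$ and $q(x)=\frac12+A\cos2\pi x$ with $0<A<\frac12$. Then $\kappa=4\pi^2A$, and this curvature is attained at the maximum of $q$. If $16\pi^2A\epsilon<1$, Theorem 1 applies. If $16\pi^2A\epsilon>1$, there is no smooth stable model with an invertible response. The constant $1/4$ is therefore sharp.

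**Remark.** Zhao (2022) asks whether pre-processing can alter performative effects. In Example 1 the optimum is $f^*=q\circ S_{f^*}$. It is the ordinary Bayes predictor, applied after a fixed pre-processing map that exactly reverses the shift caused by $f^*$.

## 5 Conclusion

For first-order shifts with a constant Bayes risk and a stable optimum, performative optimization has the rate of ordinary nonparametric regression. The learner needs no convexity and no parametric model of the response. Feature gaming satisfies these hypotheses when it is weak, and for quadratic costs whenever $\epsilon\kappa<1/4$.

Our guarantees are statistical, and their constants may grow quickly with $m$. Two questions remain.

1. Can the same regret be attained in polynomial time? Rule (3) is a non-convex feasibility problem, and we give no bound on the cost of solving it.
2. What is the minimax regret when agents with identical features have different costs? Manipulation then destroys information (Frankel and Kartik, 2022; Ball, 2025), so Assumption 3 fails.

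## Appendix A Proofs for Section 3

Write $R(x,v,p)=\sigma(v)-G(x,v,p)$, so that $r_f=R\circ Jf$ and $\partial_vR\ge1/K$. Put $\nu=(1+\alpha)/(2+\alpha)>1/2$. We will use the interpolation inequality
$$\|h\|_{C^1}\le C\|h\|_\infty^{\nu}\qquad\text{whenever }\|h\|_{C^{2,\alpha}}\le2B. \tag{4}$$
To prove it, apply the one-sided three-point difference formula with a step $\tau\le1/4$. This gives $|\partial_ih|\le C(\|h\|_\infty/\tau+\tau^{1+\alpha})$. Then take $\tau=c\|h\|_\infty^{1/(2+\alpha)}$.

### A.1 Proof of Theorem 1

The first lemma applies the confidence sets of Abbasi-Yadkori et al. (2011) to local polynomials, as Liu et al. (2021) do for Hölder bandits.

**Lemma 6 (One phase).** *Consider a phase with $N\le T$ and $\rho\ge1/T$. Suppose that $f^*\in\mathcal G$ and $\|r_{f^*}\|_\infty\le(2\rho)^s$, and that above each cell the jets of $\mathcal G$ meet at most $M$ boxes. With probability at least $1-T^{-2}$, we have $|r_{f_t}|\le2W_t$ in every round, and every cell $E$ satisfies*
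$$\sum_{t}\int_EW_t^2\,dx\le CL^2\big(M+N\rho^{2s+m}\big). \tag{5}$$

*Proof.* On a given box, Taylor's theorem gives $G=\theta^\top\phi+e$ with $|\theta|\le C$ and $|e|\le C\rho^s$. Also $1\le|\phi|\le C$, so $\log\det\Lambda_t\le CL$.

The noise $\xi_i=y_i-G(z_i)$ lies in $[-1,1]$ and is centered given the past and $x_i$. For such noise, Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$ and for all $t$,
$$\Big\|\sum_i\phi(z_i)\xi_i\Big\|_{\Lambda_t^{-1}}^2\le\log\det\Lambda_t+2\log(1/\delta).$$
There are at most $CT^{2m+1}$ boxes. Taking $\delta=T^{-C}$ therefore bounds the left side by $CL$ in all of them at once.

The bias terms satisfy $\|\sum_i\phi(z_i)e(z_i)\|_{\Lambda_t^{-1}}^2\le\sum_ie(z_i)^2\le Cn_t\rho^{2s}$. By Cauchy–Schwarz,
$$|\hat G_t(z)-G(z)|\le C\big(\sqrt L+\rho^s\sqrt{n_t}\big)\|\phi(z)\|_{\Lambda_t^{-1}}+C\rho^s.$$
Since $\|\phi(z)\|_{\Lambda_t^{-1}}\ge c/\sqrt{1+n_t}$, the first term absorbs any constant multiple of $\rho^s$. The functions $G$, $\hat G_t$ and $\sigma(f^*)$ all take values in $[0,1]$. So for $C_0$ large, $|\hat G_t-G|\le w_t$ and $f^*$ satisfies (3). A feasible model thus exists in every round, and $|r_{f_t}|\le2W_t$.

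Over the rounds in which $z_t$ falls in a given box, the determinant identity for rank-one updates gives
$$\sum_t\|\phi(z_t)\|^2_{\Lambda_t^{-1}}\le C\sum_t\log\big(1+\|\phi(z_t)\|^2_{\Lambda_t^{-1}}\big)\le CL.$$
If $n_E$ samples fall in the cell $E$, it follows that
$$\sum_tW_t(x_t)^2\,\mathbf 1\{x_t\in E\}\le CL\big(ML+\rho^{2s}n_E\big).$$

For adapted variables $Z_t\in[0,1]$, the martingale Chernoff bounds say that, with probability at least $1-2\delta$, each of $\sum_tZ_t$ and $\sum_t\mathbb E[Z_t\mid\text{past}]$ is at most twice the other plus $2\log(1/\delta)$. Applied to $\mathbf 1\{x_t\in E\}$, they give $n_E\le C(N\rho^m+L)$. Applied to $W_t(x_t)^2\mathbf 1\{x_t\in E\}$, together with $\pi_{f_t}\ge1/K$, they give (5). A union bound over the cells completes the proof. ∎

The next lemma is the classical comparison principle for (2); see Crandall and Lions (1983).

**Lemma 7 (Comparison).** *For $f,f^*\in\mathcal F$, we have $\|f-f^*\|_\infty\le K\|r_f-r_{f^*}\|_\infty$.*

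*Proof.* Let $x$ maximize $|f-f^*|$. For each $i$, either $\partial_if(x)=\partial_if^*(x)$, or $x$ lies on a face of the cube where $R$ does not depend on $p_i$. Hence
$$r_f(x)-r_{f^*}(x)=R(x,f(x),\nabla f^*(x))-R(x,f^*(x),\nabla f^*(x)).$$
Now use $\partial_vR\ge1/K$. ∎

We need a version in which the residuals are small only on average. The spatial averaging below is a commutator estimate in the style of Friedrichs (1944).

**Lemma 8 (Averaged comparison).** *Let $f^*,f_1,\dots,f_N\in\mathcal F$ satisfy $\|f_t-f^*\|_{C^1}\le2\rho$. Suppose that, for some $A\ge1$ and every cell $E$ of mesh $\rho$,*
$$\frac1{N\rho^m}\sum_t\int_E|r_{f_t}-r_{f^*}|\,dx\le A\rho^2 .$$
*Then $h=\frac1N\sum_tf_t-f^*$ satisfies $\|h\|_\infty\le CA\rho^2$.*

*Proof.* Put $a=\partial_vR\circ Jf^*$ and $b=\nabla_pR\circ Jf^*$. Both are $C$-Lipschitz, and $a\ge1/K$. On the cube, $b_i(x)=0$ when $x_i\in\{0,1\}$. By Taylor's theorem,
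$$r_{f_t}-r_{f^*}=a\,(f_t-f^*)+b\cdot\nabla(f_t-f^*)+O(\rho^2).$$
Averaging over $t$ shows that the mean of $|ah+b\cdot\nabla h|$ over each cell is at most $CA\rho^2$.

Let $U$ be uniform on $[0,1]^m$. Put $Z_x=x+\rho U$ on the torus and $Z_x=(1-\rho)x+\rho U$ on the cube. Then $Z_x$ is uniform on a cube of side $\rho$ in $\mathcal X$. That cube is covered by $2^m$ cells and lies within distance $\sqrt m\rho$ of $x$.

Define $\tilde h(x)=\mathbb E\,h(Z_x)$, and let $x$ maximize $|\tilde h|$. For each $i$, either $\mathbb E\,\partial_ih(Z_x)=0$ or $b_i(x)=0$. Therefore
$$a(x)\tilde h(x)=\mathbb E\big[a(x)h(Z_x)+b(x)\cdot\nabla h(Z_x)\big]=\mathbb E\big[(ah+b\cdot\nabla h)(Z_x)\big]+O(\rho^2).$$
The last step uses the Lipschitz bounds on $a$ and $b$, and $\|h\|_{C^1}\le2\rho$. It follows that $\|\tilde h\|_\infty\le CA\rho^2$. Finally, $\|h-\tilde h\|_\infty\le\sqrt m\rho\,\|\nabla h\|_\infty\le C\rho^2$. ∎

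*Proof of Theorem 1.* We use only $\|r_{f^*}\|_\infty\le\rho_*^s$. Since $\Delta\le C$, we may assume that $T$ exceeds any given constant.

A phase $k\ge1$ can be completed only if $\rho_k\ge\rho_*$. Hence there are $O(L)$ phases, and all have mesh at least $\rho_*/2$. We show by induction that $f^*$ belongs to every candidate set. Lemma 6 then applies to each phase conditionally on the past, and the total failure probability is at most $1/T$.

*The initial phase.* Its length is less than $T$, and $M\le C\rho_0^{-(m+1)}$. Summing (5) over the cells and using (1) gives
$$\sum_t\Delta(f_t)\le C\sum_t\int W_t^2\le CL^2\rho_0^{-(2m+1)}\le CL^2\rho_*^{-m}.$$
Dividing by the length of the phase shows that $\int r_{g_1}^2\le CL^2\rho_0^{2s}$. The function $r_{g_1}$ is bounded and $C$-Lipschitz, so $\|r_{g_1}\|_\infty^{m+2}\le C\int r_{g_1}^2$. Lemma 7 and (4) yield
$$\|g_1-f^*\|_{C^1}\le C\big(L^2\rho_*^{2s/3}\big)^{\nu/(m+2)}.$$
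Since $2s\nu/3>1$, this is at most $\rho_1$ for large $T$. Thus $f^*\in\mathcal G_1$.

*Later phases.* Suppose $f^*\in\mathcal G_k$. The center $g_k$ is an average of members of $\mathcal F$, so $Jg_k$ is $C$-Lipschitz. Above a cell, all jets of $\mathcal G_k$ therefore lie within $C\rho_k$ of one point, and $M\le C$. By (1) and (5), the phase contributes at most $CL^2\rho_k^{-m}$ to $\sum_t\Delta(f_t)$.

If the phase is completed, then $N\rho_k^m=\rho_k^{-2s}$. By (5) and Cauchy–Schwarz, every cell satisfies
$$\frac1{N\rho_k^m}\sum_t\int_E|r_{f_t}-r_{f^*}|\le CL\rho_k^s\le CL\rho_k^2.$$
Lemma 8 and (4) give $\|g_{k+1}-f^*\|_{C^1}\le C(L\rho_k^2)^\nu$. This is at most $\rho_k/2$ for large $T$, because $2\nu>1$ and $\rho_k\le T^{-c}$. Hence $f^*\in\mathcal G_{k+1}$.

The contributions $CL^2\rho_k^{-m}$ form a geometric series, with sum at most $CL^2\rho_*^{-m}=CL^2T^{m/(2s+m)}$. ∎

### A.2 Proof of Theorem 2

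Here $L=\log n$. Let $v_0$ be the center of the $C^3$ ball in $\mathcal F$. For a small constant $\gamma>0$, the class $\mathcal F$ contains the finite set $\Psi$ of functions
$$\psi(x)=v_0+\gamma\Big(a_0+\sum_{i=1}^m\big(a_i\sin2\pi x_i+b_i\cos2\pi x_i\big)\Big),\qquad a_0,a_i,b_i\in\{0,\dots,s-1\}.$$

*One stage.* Fix $g\in\mathcal F$ and a mesh $\rho$. For each $\psi\in\Psi$, deploy $(1-\rho)g+\rho\psi\in\mathcal F$ on $N=\lceil C_1L\rho^{-2s-m}\rceil$ samples. In each cell $E$, with corner $x_E$, regress the labels on the monomials of degree less than $s$ in $(z-Jg(x_E))/\rho$, where $z$ is the observed jet. Call the resulting piecewise polynomial $\hat G$.

We first show that the design is well conditioned. At $x\in E$, the rescaled jet has the form
$$\big(u,\ \omega(x)+(\psi(x),\nabla\psi(x))\big),\qquad u=(x-x_E)/\rho,$$
where $|\omega(x)|\le C$ and $\omega$ does not depend on $\psi$. For each $i$, one of $|\cos2\pi x_i|$ and $|\sin2\pi x_i|$ is at least $1/\sqrt2$. Vary only $a_0$ and the corresponding coefficient $a_i$ or $b_i$. The last $m+1$ coordinates then run through an affine image of the grid $\{0,\dots,s-1\}^{m+1}$. The affine map is triangular, and both it and its inverse are uniformly bounded.

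A polynomial of degree less than $s$ is determined by its values on that grid. So for any such polynomial $P$, the sum over $\psi$ of its squared values at the rescaled jets is at least $c\int_{[0,1]^{m+1}}P(u,w)^2\,dw$. Integrating over $u$ and using $\pi_f\ge1/K$ shows that the expected Gram matrix is at least $cN\rho^m\,\mathrm{Id}$.

Each Gram entry, and each inner product of a monomial with the noise, is a sum of independent bounded terms with total variance at most $CN\rho^m$. By Bernstein's inequality, with probability at least $1-n^{-2}$, all of them lie within $C\sqrt{N\rho^mL}$ of their means, in all cells. For $C_1$ large, the empirical Gram matrix is therefore at least $cN\rho^m\,\mathrm{Id}$. The Taylor remainder is $O(\rho^s)$, so the fitted coefficients are within $C(\rho^s+\sqrt{L/(N\rho^m)})\le C\rho^s$ of the Taylor coefficients. Thus
$$\|\hat G\circ Jf-G\circ Jf\|_\infty\le C\rho^s\qquad\text{for all }f\in\mathcal F\text{ with }\|f-g\|_{C^1}\le\rho .$$

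Among these $f$, choose $g'$ that minimizes the estimated residual $\|\sigma(f)-\hat G\circ Jf\|_\infty$ to within $\rho^s$. If the stable model $f^*$ is one of them, Lemma 7 and (4) give
$$\|r_{g'}\|_\infty\le C\rho^s,\qquad\|g'-f^*\|_{C^1}\le C\rho^{s\nu}\le\rho^{3/2}. \tag{6}$$
Since $s\nu>3/2$, the last inequality holds for all $\rho\le1/k_0$, where $k_0\ge9$ is a constant integer.

*The schedule.* By Assumption 1, $\mathcal F$ has a $1/k_0$-net in $C^1$ of bounded size. Run one stage of mesh $1/k_0$ around each point of the net, and keep the output with the smallest estimated residual. This output satisfies (6).

Continue from it with meshes $1/k_j$, where
$$k_{j+1}=\min\{k_*,\lfloor k_j^{3/2}\rfloor\},\qquad k_*=\lfloor c\,(n/L)^{1/(2s+m)}\rfloor,$$
and stop after the stage with $k_j=k_*$. By (6), $f^*$ remains a candidate at every stage. There are $O(\log\log n)$ stages, each with $|\Psi|$ deployments. They use at most $CLk_*^{2s+m}$ samples, which is at most $n$ for $c$ small. The first bound in (6) at the last stage, together with (1), proves the theorem. ∎

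### A.3 Proof of Proposition 3

(a) Let $X^\circ$ be uniform and let $Y$ be Bernoulli with mean $\eta(X^\circ)$, where $\eta=\sigma(q)$. The classical lower bound (Stone, 1982) states that every estimator based on $T$ independent samples has $\mathbb E\|\hat\eta-\eta\|_{L^2}^2\ge cT^{-2s/(2s+m)}$ for some $\eta$ in the ball.

From such samples we can simulate the learner, because the response law is known. For either loss, $\hat\eta_t=\sigma(f_t\circ S_{f_t}^{-1})$ satisfies $\Delta(f_t)\ge\frac12\|\hat\eta_t-\eta\|^2_{L^2}$. Apply the classical bound to $\frac1T\sum_t\hat\eta_t$ and use Jensen's inequality.

(b) We hide a bump, as in Kleinberg (2004). Use the squared loss, uniform features and Bernoulli labels. Let $I=[5/8,1]$, and let $\mathcal F$ be a small $C^3$ ball around the constant $3/4$. With $w=v-\frac12$, put
$$G_0=\frac12+\frac w2+\frac1{32w}\in\Big[\frac34,\frac{13}{16}\Big].$$
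Then $1-\partial_vG_0\ge\frac12$, and every model has risk $3/32$ under $G_0$.

Let $\chi$ and $\psi$ be smooth functions with values in $[0,1]$. Take $\chi\not\equiv0$ compactly supported in $(0,1)^m$, and $\psi$ supported in the unit ball with $\psi(0)=1$. Choose $M\ge c\rho^{-m}$ disjoint balls $B(p_j,\rho)$ that avoid the origin and lie in a small fixed neighborhood of it. Define
$$G_j=G_0+\rho^s\chi(x)\,\psi\big((p-p_j)/\rho\big).$$
For small $\rho$, these instances satisfy Assumption 2 with a common $K$, and the constant $3/4$ is stable in all of them. Their risks are
$$\mathrm{PR}_j(f)=\frac3{32}-\rho^s\int\Big(f-\frac12\Big)\,\chi\,\psi\big((\nabla f-p_j)/\rho\big)\,dx.$$

Some member of $\mathcal F$ has gradient $p_j$ on the support of $\chi$. Its risk is at most $\frac3{32}-c_1\rho^s$, where $c_1=\frac18\int\chi$. Let $N_j$ count the rounds with $\nabla f_t(x_t)\in B(p_j,\rho)$. Then
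$$\mathbb E_j\mathrm{Reg}_T\ge\rho^s\big(c_1T-\mathbb E_jN_j\big).$$

Some $j$ has $\mathbb E_0N_j\le T/M$. For this $j$, the chain rule bounds the divergence between the two transcript laws by $\mathrm{KL}(P_0\|P_j)\le C\rho^{2s}T/M\le CT\rho^{2s+m}$. Take $\rho=c_2T^{-1/(2s+m)}$ with $c_2$ small. For large $T$, Pinsker's inequality gives $\mathbb E_jN_j\le c_1T/2$. The regret is therefore at least $c\rho^sT\ge cT^{(s+m)/(2s+m)}$. ∎

## Appendix B Proofs for Section 4

In this appendix, constants may depend on $q$ and $V$.

### B.1 Proof of Theorem 4

*The assumptions.* For small $\epsilon$, the map $\epsilon V\circ Jf$ is $\frac12$-Lipschitz for every $f\in\mathcal F$. So $S_f$ is injective, and its Jacobian determinant is bounded above and away from zero. To see that $S_f$ is onto, take the fixed point of the contraction $x\mapsto x^\circ+\epsilon V(Jf(x))$. On the cube, first compose this map with the projection onto the cube. The projection is inactive at the fixed point, because $V_i=0$ on the faces $x_i\in\{0,1\}$.

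The same face condition ensures that $x-\epsilon V(z)\in\mathcal X$ for all $z\in\Omega$. Since $\partial_vG=O(\epsilon)$, Assumptions 2 and 3 now follow from Example 1.

*Existence.* We must solve $f=H\circ Jf$, where $H(z)=q(x-\epsilon V(z))$. Here $H=q+O(\epsilon)$, and $\|D_x^jH\|_\infty\le\|D^jq\|_\infty+O(\epsilon)$ for $j\le3$. Every derivative of $H$ of order at most three that involves $v$ or $p$ is $O(\epsilon)$.

Direct iteration loses a derivative at each step, so we use characteristics and treat the gradient as a separate unknown. Let $\mathcal W$ be the set of $C^2$ maps $w=(v,P):\mathcal X\to I\times\mathbb R^m$ for which $P$, and the first two derivatives of $v$ and $P$, are bounded by $B$. For $w\in\mathcal W$, evaluate $H$ and its derivatives at $(x,w(x))$ and set
$$a=\nabla_pH,\qquad F=\big(H-a\cdot P,\ \ \nabla_xH+(\partial_vH)P\big),\qquad \mathcal Tw=\int_0^\infty e^{-t}\,F\circ\varphi_t\,dt,$$
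where $\varphi_t$ is the flow of $a$. This flow preserves the cube, because $a_i=0$ on the faces $x_i\in\{0,1\}$. By construction,
$$\mathcal Tw-a\cdot\nabla\mathcal Tw=F.$$

Since $\|a\|_{C^2}=O(\epsilon)$, Grönwall's inequality gives
$$|\varphi_t(x)-x|\le C\epsilon t,\qquad\|D\varphi_t\|\le e^{C\epsilon t},\qquad\|D^2\varphi_t\|\le C\epsilon te^{C\epsilon t}.$$
So the first component of $\mathcal Tw$ is $q+O(\epsilon)$. Each quantity bounded by $B$ in the definition of $\mathcal W$ is at most $\|q\|_{C^{2,1}}+O(\epsilon)$ for $\mathcal Tw$. Thus $\mathcal T$ maps $\mathcal W$ into itself for small $\epsilon$.

Every Lipschitz function $u$ satisfies
$$\|u\|_\infty\le\operatorname{ess\,sup}|u-a\cdot\nabla u|. \tag{7}$$
Indeed, the flow preserves null sets, so we may integrate $\frac d{dt}(e^{-t}u\circ\varphi_t)$ along almost every trajectory.

Let $w,w'\in\mathcal W$, and put $u=\mathcal Tw-\mathcal Tw'$. Then
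$$u-a\cdot\nabla u=F-F'+(a-a')\cdot\nabla\mathcal Tw'=O(\epsilon\|w-w'\|_\infty).$$
By (7), $\mathcal T$ is a contraction in the uniform norm. The iterates have bounded second derivatives, so they converge in $C^1$. Their limit $w=(v,P)$ is $C^{1,1}$, obeys the same bounds, and solves $w-a\cdot\nabla w=F$.

It remains to show that $Z=\nabla v-P$ vanishes. The first component of the equation reads $v=H+a\cdot Z$. Differentiate it almost everywhere and subtract the equation for $P$. This gives
$$Z_i-a\cdot\nabla Z_i=(\partial_vH)Z_i+(\partial_ia)\cdot Z.$$
By (7), $\|Z\|_\infty\le C\epsilon\|Z\|_\infty$, so $Z=0$. Hence $f^*=v$ solves $f^*=H\circ Jf^*$ and belongs to $\mathcal F$. ∎

### B.2 Proof of Theorem 5

(a) For $f\in\mathcal F$, the map $S_f$ is the gradient of the strongly convex function $|x|^2/2-\epsilon f(x)$, and it commutes with integer translations. It is therefore a diffeomorphism of the torus, with Jacobian determinant in $[\delta^m,(1+\epsilon B)^m]$. The function $G=\sigma(q(x-\epsilon p))$ does not depend on $v$. So Assumptions 1–3 hold.

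To construct $f^*$, we first solve
$$u+\tfrac\epsilon2|\nabla u|^2=q \tag{8}$$
for the agents' net utility $u$. We use discounted value iteration, as in Capuzzo Dolcetta (1983), and track the Hessian.

Since $\epsilon\kappa<1/4$, there is $\lambda\ge\kappa$ with $\lambda(1-\epsilon\lambda)=\kappa$ and $\epsilon\lambda<1/2$. Choose $\alpha\in(0,1]$ such that $\theta:=(2+\alpha)\epsilon\lambda<1$. Put $\Gamma=\|\nabla^2q\|_\infty$, and write $[\cdot]_\alpha$ for the Hölder seminorm. Let $\mathcal U$ be the set of periodic functions $u$ with
$$\min q\le u\le\max q,\qquad-\lambda\,\mathrm{Id}\preceq\nabla^2u\preceq\Gamma\,\mathrm{Id},\qquad[\nabla^2u]_\alpha\le\frac{[\nabla^2q]_\alpha}{1-\theta}.$$
This set contains $q$ and is compact in $C^2$.

For $u\in\mathcal U$ and $\beta>0$ with $\beta\lambda<1$, consider the Moreau envelope $M_\beta u(x)=\min_y\{u(y)+|x-y|^2/(2\beta)\}$. The minimizer $y(x)$ solves $x=y+\beta\nabla u(y)$ and is $(1-\beta\lambda)^{-1}$-Lipschitz. Moreover,
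$$\nabla M_\beta u(x)=\nabla u(y),\qquad\nabla^2M_\beta u(x)=A(\mathrm{Id}+\beta A)^{-1},\qquad A=\nabla^2u(y).$$
Two such Hessians differ by $(\mathrm{Id}+\beta A)^{-1}(A-A')(\mathrm{Id}+\beta A')^{-1}$. Therefore
$$-\frac{\lambda}{1-\beta\lambda}\,\mathrm{Id}\preceq\nabla^2M_\beta u\preceq\frac{\Gamma}{1+\beta\Gamma}\,\mathrm{Id},\qquad[\nabla^2M_\beta u]_\alpha\le\frac{[\nabla^2u]_\alpha}{(1-\beta\lambda)^{2+\alpha}}. \tag{9}$$

For $\tau\in(0,1)$, the map $u\mapsto(1-\tau)M_{\epsilon\tau}u+\tau q$ is a contraction in the uniform norm. It preserves $\mathcal U$, by (9) and the inequalities
$$\frac{(1-\tau)\lambda}{1-\epsilon\tau\lambda}+\tau\kappa\le\lambda,\qquad\frac{1-\tau}{(1-\epsilon\tau\lambda)^{2+\alpha}}\le\frac{1-\tau}{1-\theta\tau}\le1-(1-\theta)\tau.$$
Let $u_\tau\in\mathcal U$ be its fixed point. Uniformly on $\mathcal U$, we have $M_\beta u=u-\frac\beta2|\nabla u|^2+O(\beta^2)$. So $u_\tau$ solves (8) up to an error $O(\tau)$. Any limit point $u\in\mathcal U$ as $\tau\to0$ solves (8) exactly.

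Put $f^*=M_\epsilon u$. The minimizer in its definition is $y=x-\epsilon\nabla f^*(x)=S_{f^*}(x)$. Hence
$$f^*(x)=u(y)+\tfrac\epsilon2|\nabla u(y)|^2=q(S_{f^*}(x)),$$
which is (2). By (9), $f^*\in\mathcal F$ for $\delta=1/(1+\epsilon\Gamma)$ and $B$ large enough.

(b) Suppose that $f=q\circ S_f$ and that $S_f$ is a diffeomorphism. Let $x^\circ$ be a critical point of $q$, and put $x=S_f^{-1}(x^\circ)$ and $A=\nabla^2f(x)$. Since $\nabla q(x^\circ)=0$, a second-order expansion at $x$ gives
$$A=(\mathrm{Id}-\epsilon A)\,\nabla^2q(x^\circ)\,(\mathrm{Id}-\epsilon A).$$
The eigenvalues of $\nabla^2q(x^\circ)$ are therefore $a/(1-\epsilon a)^2$, where $a$ ranges over the eigenvalues of $A$. Each is at least $-1/(4\epsilon)$, because $(1-\epsilon a)^2+4\epsilon a=(1+\epsilon a)^2\ge0$. ∎
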